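\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\n}{\mathcal N}
\newcommand{\e}{\varepsilon}
\newcommand{\p}{\varphi}
\renewcommand{\o}{\Omega}

\title[Oscillations along the denoising path]{Oscillations of a single pixel along the total variation denoising path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

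\begin{abstract}
We study how much the gray level of a single point can oscillate as the parameter of total variation denoising with $L^p$ fidelity runs from zero to infinity. In every dimension, and with dimension-free constants, it satisfies Doob's crossing inequalities for all $p>1$, and L\'epingle's $r$-variation inequality, $r>2$, if the datum is bounded or if $p=2$. In dimension one the $r$-variation is bounded on $L^p$ if and only if $r>\max\{2,p/2\}$.
\end{abstract}

\maketitle

\section{Introduction}

A denoising method comes with a parameter, whose right value is seldom known. As one turns it, the restored image passes from a flat gray to the noisy datum, and it is desirable that a given pixel does not keep changing from dark to bright and back along the way.

We consider the model of Rudin, Osher and Fatemi \cite{ROF} with an $L^p$ fidelity term. Given a bounded open set $\o\subset\R^N$, $p>1$ and $f\in L^p(\o)$, let $u^\lambda$, for $\lambda>0$, be the unique solution of
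\begin{equation}\label{eq:pb}
\min_{u\in BV(\o)\cap L^p(\o)}\ |Du|(\o)+\lambda\|u-f\|_{L^p(\o)}^p\,.
\end{equation}
For $N=1$ and piecewise constant $f$, Cristoferi \cite{Cri} showed how to compute the whole path $\lambda\mapsto u^\lambda$. His method rests on the fact that two neighboring values that agree for some $\lambda$ agree for all smaller ones (see \cite{FHHT} for $p=2$). For $p=2$ this monotonicity of the jump set has been extended to much rougher data in \cite{CFFI}, while it fails on general graphs \cite{KSS}. The regularity of the path in norm is studied in \cite{BunBur}, and pointwise min-max formulas for fixed $\lambda$ on graphs are given in \cite{ChaGho}.

The example that closes \cite{Cri} shows that $\lambda\mapsto u^\lambda(x)$ need not be monotone. In this paper we ask \emph{how far from monotone it can be}, when no bound is imposed on the number of pieces of $f$. We measure this by the $r$-variation
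\[
V_r(x):=\sup_{n,\ \lambda_0<\dots<\lambda_n}\Bigl(\,\sum_{j=1}^n|u^{\lambda_j}(x)-u^{\lambda_{j-1}}(x)|^r\Bigr)^{1/r},\qquad 1\le r<\infty\,,
\]
and, for $\alpha<\beta$, by the number $D_{\alpha,\beta}(x)$ of times that $u^\lambda(x)$ passes from $(\beta,\infty)$ to $(-\infty,\alpha]$ as $\lambda$ increases. Since each $u^\lambda$ is defined up to a null set, only rational $\lambda$'s are used here. Nothing is lost in the setting of \cite{Cri}, where the path is continuous.

The answer is that a pixel oscillates like a martingale. Set $\p(s):=|s|^{p-2}s$. We prove the following results, with constants that depend neither on $\o$ nor on $N$.
\begin{itemize}
\item[(a)] For every $p>1$, Doob's inequality holds in the form
\[
\int_\o D_{\alpha,\beta}\,\bigl[\p(f-\alpha)-\p(f-\beta)\bigr]\le\int_\o(f-\beta)_+^{p-1}\,,
\]
and the constant $1$ is optimal (Theorem \ref{thm:doob}).
\item[(b)] For every $p>1$ and $r>2$, bounded data satisfy (Theorem \ref{thm:bounded})
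\[
\bigl|\{V_r>t\|f\|_\infty\}\bigr|\le Ce^{-ct^r}|\o|\,.
\]
For $r=2$ no such estimate holds, even for binary piecewise constant data in dimension one (Example \ref{ex:binary}).
\item[(c)] For $p=2$, $r>2$ and $1<q<\infty$, L\'epingle's inequality
\[
\|V_r\|_q\le C\|f\|_q
\]
holds, together with the weak type estimate for $q=1$ (Theorem \ref{thm:lep}).
\item[(d)] For $N=1$ and $p>1$, the inequality $\|V_r\|_p\le C\|f\|_p$ holds if and only if $r>\max\{2,p/2\}$ (Theorem \ref{thm:1d}). Thus the behavior of the model changes at $p=4$.
\end{itemize}

Let us describe the strategy. In dimension one the flat zones of $u^\lambda$ generate a filtration. In general no filtration is available, and we argue differently. We feed the path of each point into a hysteresis operator, and we test the optimality conditions for \eqref{eq:pb} with the increments of the output. An inequality of Hilpert \cite{Hil}, originally a tool for proving uniqueness in evolution problems with hysteresis, shows that the total variation terms add up to a nonnegative quantity. This replaces the optional stopping theorem, and gives (a) as well as (c) for $q<r$. Higher integrability would normally follow by conditioning, which we cannot do. Instead we use test functions that grow exponentially with the number of past oscillations, and we pay for this growth with the decay of $1/\lambda$.

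The martingale inequalities we take as models are due to Doob \cite{Doo} and L\'epingle \cite{Lep}. Variational inequalities are known for large classes of \emph{linear} operators (see \cite{Bou,JSW,LeMXu}), and from that theory we borrow the passage from jumps to variations and the separation of long and short scales. For nonlinear order preserving contractions there are results on almost everywhere convergence, both negative \cite{Kre} and positive \cite{Wit}. We are not aware of earlier crossing or pointwise variation estimates for \eqref{eq:pb}, even for $N=1$ and $p=2$. Result (c) contains L\'epingle's theorem for dyadic martingales, by Lemma \ref{lem:embed}.

The restriction $p>1$ is essential: for $p=1$, estimate (b) fails for every finite $r$ (Example \ref{ex:binary}).

Section 2 fixes the notation. In Section 3 we prove the basic inequality and deduce (a). Sections 4 and 5 are devoted to (b) and (c). In Section 6 we return to dimension one, construct the examples, and prove (d).

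\section{Preliminaries}

We write $\TV(u):=|Du|(\o)$ and $P(E):=\TV(\chi_E)$, and we refer to \cite{AFP} for functions of bounded variation. Integrals with no domain are over $\o$. The constants $c,C>0$, and those implicit in $\lesssim$, depend only on $p,q,r$.

By monotone convergence, it is enough to prove our upper bounds when $\lambda$ ranges in an arbitrary \emph{finite} set $\Lambda\subset(0,\infty)$, which we are free to enlarge. We always do so, and we set $u^*:=\max_{\lambda\in\Lambda}|u^\lambda|$. For $a\ne0$, the path of $af$ is $\lambda\mapsto a\,u^{|a|^{p-1}\lambda}$, so the datum can be rescaled. By truncation, $u^\lambda$ takes values in every closed interval in which $f$ does.

\begin{definition}
We denote by $U_{\alpha,\beta}(x)$ the number of passages of $u^\lambda(x)$ from $(-\infty,\alpha]$ to $(\beta,\infty)$. We denote by $\n_\delta(x)$ the largest $n$ for which there are $s_1<t_1\le s_2<\dots\le s_n<t_n$ in $\Lambda$ with $|u^{t_i}(x)-u^{s_i}(x)|>\delta$ for all $i$. The pairs $(s_i,t_i)$ are called \emph{jumps}.
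\end{definition}

We will use three elementary facts. First, sorting the increments by size, for every $t>0$ we have
\begin{equation}\label{eq:jumps}
V_r^r\lesssim\sum_{\delta\in\{2^{-k}t\,:\,k\in\Z\}}\delta^r\,\n_{6\delta}\,.
\end{equation}
Next, write $\Delta X_j:=X_j-X_{j-1}$. If $0\le a_1\le\dots\le a_n$, summation by parts gives, for any seminorm,
\begin{equation}\label{eq:abel}
\Bigl\|\sum_{j=1}^na_j\Delta X_j\Bigr\|\le2a_n\max_{0\le j\le n}\|X_j\|\,.
\end{equation}
Finally, for $a>0$ and $0<b<q$,
\begin{equation}\label{eq:fubini}
\int_0^\infty t^{q-1}\int_{\{|f|>at\}}\Bigl(\frac{|f|}{at}\Bigr)^b\,\mathrm dx\,\mathrm dt=\frac{a^{-q}}{q-b}\int|f|^q\,.
\end{equation}

The following optimality condition is standard (see \cite{CCCNP}). We need it for every level, and so we recall the argument.

\begin{lemma}\label{lem:el}
Let $\xi^\lambda:=p\lambda\,\p(f-u^\lambda)$. Then $|\int\xi^\lambda H|\le\TV(H)$ for all $H\in BV(\o)\cap L^p(\o)$, and
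\[
P(\{u^\lambda>t\})=\int_{\{u^\lambda>t\}}\xi^\lambda\qquad\text{for every }t\in\R\,.
\]
\end{lemma}

\begin{proof}
By minimality, $\xi^\lambda$ is a subgradient of the seminorm $\TV$ at $u^\lambda$. This gives the first claim, and $\int\xi^\lambda u^\lambda=\TV(u^\lambda)$. For $h>0$ let $H:=\min\{(u^\lambda-t)_+,h\}$. The coarea formula yields $\TV(u^\lambda)=\TV(H)+\TV(u^\lambda-H)$, whence $\TV(H)=\int\xi^\lambda H$. Dividing by $h$ and letting $h\to0$, we get $P(\{u^\lambda>t\})\le\int_{\{u^\lambda>t\}}\xi^\lambda$ by lower semicontinuity. The first claim gives the opposite inequality.
\end{proof}

\section{The general structure of the path}

In this section we prove the inequality that takes the place of optional stopping, and we draw its first consequences.

\begin{definition}
Let $Z\subset\Z$ be finite. A \emph{follower} is a map $F:Z\times\R\to Z$ that is nondecreasing and $1$-Lipschitz in the first variable, and nondecreasing and left continuous in the second one.

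Given $\lambda_0<\dots<\lambda_n$, write $u_j:=u^{\lambda_j}$ and $\mu_j:=1/(p\lambda_j)$. The \emph{output} of $F$ along these parameters is the sequence of functions
\[
w_0:=h(u_0)\,,\qquad w_j:=F(w_{j-1},u_j)\,,
\]
where $h:\R\to Z$ is a given nondecreasing left continuous function.
\end{definition}

Usually $h$ will be constant, in which case $\lambda_0$ plays no role. The next lemma reduces everything to a finite graph. Inequality \eqref{eq:hilpert} is a discrete form of Hilpert's inequality \cite{Hil}.

\begin{lemma}\label{lem:graph}
There are a finite partition of $\o$, on whose elements all the $w_j$'s are constant, a set of ordered pairs $e=(A,A')$ of its elements, and numbers $a_e>0$, $z_j(e)\in[-1,1]$, with the following properties. If $H$ is constant on the elements of the partition and $\nabla_eH:=H|_A-H|_{A'}$, then
\begin{equation}\label{eq:graph}
\TV(H)=\sum_ea_e|\nabla_eH|\,,\qquad\int H\,\p(f-u_j)=\mu_j\sum_ea_e\,z_j(e)\,\nabla_eH\,.
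\end{equation}
Moreover, for all $e$ and all $j\ge1$,
\begin{equation}\label{eq:hilpert}
|\nabla_ew_j|-|\nabla_ew_{j-1}|\le z_j(e)\,\nabla_e\Delta w_j\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the finite set of the discontinuity points of $h$ and of the maps $F(w,\cdot)$. Take the partition generated, up to null sets, by the sets $\{u_j>t\}$ with $0\le j\le n$ and $t\in\mathcal T$. Its elements have finite perimeter by Lemma \ref{lem:el}. Hence $\mathcal H^{N-1}$-almost every point of $\o$ that lies on the reduced boundary of an element lies on exactly two of them, with opposite normals (see \cite[Theorem 4.17]{AFP}). This gives the first identity, with $a_e:=\mathcal H^{N-1}(\o\cap\partial^*A\cap\partial^*A')$, if we keep one orientation of each pair with $a_e>0$.

The functional $H\mapsto\int\xi^{\lambda_j}H$ is dominated by the $\ell^1$ norm of $(a_e\nabla_eH)_e$, so the Hahn--Banach theorem provides $z_j$. For $H=\chi_{\{u_j>t\}}$ with $t\in\mathcal T$, the equality in Lemma \ref{lem:el} forces $z_j(e)\nabla_eH=|\nabla_eH|$ for all $e$. The same is then true for $H=F(w,u_j)$ with $w\in Z$ fixed, which is a constant plus a nonnegative combination of such functions.

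Fix $e=(A,A')$ and write $z:=z_j(e)$. Let $w,w'$ be the values of $w_{j-1}$ on $A,A'$, and let $s,s'$ be values taken by $u_j$ there. Then
\[
\nabla_ew_j=\bigl[F(w,s)-F(w,s')\bigr]+\bigl[F(w,s')-F(w',s')\bigr]=a+\theta(w-w')\,,
\]
where $za=|a|$ and $\theta\in[0,1]$. Therefore
\[
|\nabla_ew_j|-|w-w'|\le|a|-(1-\theta)|w-w'|\le z\bigl[a-(1-\theta)(w-w')\bigr]\,,
\]
which is \eqref{eq:hilpert}.
\end{proof}

Summing \eqref{eq:hilpert} over $e$, and then by parts in $j$, we obtain the basic inequality.

\begin{corollary}
For every $j\ge1$,
\begin{equation}\label{eq:step}
\mu_j\bigl[\TV(w_j)-\TV(w_{j-1})\bigr]\le\int\Delta w_j\,\p(f-u_j)\,.
\end{equation}
If $w_0$ is constant then, with $\mu_{n+1}:=0$,
\begin{equation}\label{eq:basic}
0\le\sum_{j=1}^n(\mu_j-\mu_{j+1})\TV(w_j)\le\int\sum_{j=1}^n\Delta w_j\,\p(f-u_j)\,.
\end{equation}
\end{corollary}

We can now follow Doob's argument.

\begin{theorem}\label{thm:doob}
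Let $p>1$, $f\in L^p(\o)$, $\alpha<\beta$ and $\omega:=\p(f-\alpha)-\p(f-\beta)$. Then
\begin{equation}\label{eq:doob}
\int D_{\alpha,\beta}\,\omega\le\int(f-\beta)_+^{p-1}\,,\qquad\int U_{\alpha,\beta}\,\omega\le\int(f-\alpha)_+^{p-1}\,.
\end{equation}
Moreover, for every $t>0$,
\begin{equation}\label{eq:max}
|\{u^*>t\}|\le2\int_{\{|f|>t/2\}}\Bigl(\frac{2|f|}t\Bigr)^{p-1}\,.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Lambda=\{\lambda_1,\dots,\lambda_n\}$. The \emph{relay} of $[\alpha,\beta]$ is the follower on $\{0,1\}$ given by $F(0,\cdot):=\chi_{(\beta,\infty)}$ and $F(1,\cdot):=\chi_{(\alpha,\infty)}$. If its output switches $U$ times upward and $D$ times downward, then
\begin{equation}\label{eq:relay}
\sum_j\Delta w_j\,\p(f-u_j)\le U\p(f-\beta)-D\p(f-\alpha)\,.
\end{equation}
Take $w_0=0$. Then $D=D_{\alpha,\beta}$ and $U=D+w_n\ge U_{\alpha,\beta}$. The right-hand side of \eqref{eq:relay} equals both $w_n\p(f-\beta)-D\omega$ and $w_n\p(f-\alpha)-U\omega$, so \eqref{eq:doob} follows from \eqref{eq:basic}.

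Next take $F(w,s):=\max\{w,\chi_{(t,\infty)}(s)\}$ and $w_0=0$. Then \eqref{eq:basic} gives $\int_A\p(f-t)\ge0$ for $A:=\{\max_{j\ge1}u_j>t\}$. Hence
\[
(t/2)^{p-1}\,|A\cap\{f\le t/2\}|\le\int(f-t)_+^{p-1}\,.
\]
We add the measure of $\{f>t/2\}$, and argue in the same way for $-f$.
\end{proof}

\begin{remark}
The constants in \eqref{eq:doob} cannot be improved. Let $\o=(0,1)$ and $f=\chi_{(1/2,1)}$. Then $u^\lambda=1/2$ for small $\lambda$, and $u^\lambda\to f$ as $\lambda\to\infty$ (see \cite[Section 4]{Cri}). Both sides of the first inequality tend to $2^{-p}$ as $\alpha\searrow0$ and $\beta\nearrow1/2$. So do both sides of the second one, for $\alpha=1/2$ and $\beta\nearrow1$.
\end{remark}

\begin{corollary}\label{cor:small}
Let $1<p\le2$ and $r>2$. Then, for all $t>0$,
\[
|\{V_r>t\}|\lesssim\int\min\Bigl\{\Bigl(\frac{|f|}t\Bigr)^{p-1},\Bigl(\frac{|f|}t\Bigr)^{p+r-2}\Bigr\}\,.
\]
In particular $\|V_r\|_q\lesssim\|f\|_q$ for $p-1<q<p+r-2$.
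\end{corollary}

\begin{proof}
Let $G:=\{u^*\le t,\ |f|\le t\}$ and $f_t:=\min\{|f|,t\}$. By \eqref{eq:max}, $|\o\setminus G|$ satisfies the desired bound. On $G$, a jump larger than $6\delta$ crosses one of the intervals $\pm[k\delta,(k+1)\delta]\subset[-t,t]$ with $k\ge1$, and the corresponding weight satisfies $\omega\ge(p-1)\delta(2t)^{p-2}$. Thus \eqref{eq:doob}, applied to $f$ and $-f$, gives
\[
\int_G\n_{6\delta}\lesssim\frac{t^{2-p}}\delta\sum_{1\le k\le t/\delta}\int(|f|-k\delta)_+^{p-1}\le\frac{t^{2-p}}{\delta^2}\int_{\{f_t\ge\delta\}}|f|^{p-1}f_t\,.
\]
Since $r>2$, \eqref{eq:jumps} yields $\int_GV_r^r\lesssim t^{2-p}\int|f|^{p-1}f_t^{r-1}$. The first claim follows from Chebyshev's inequality, and the second one by integration in $t$.
\end{proof}

\section{The behavior of the path for bounded data}

Here we estimate the distribution of the number of jumps. The first two lemmas hold for unbounded data as well, and will be used again in Section 5.

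Fix an integer $K\ge1$, and set
\[
\eta:=\frac{\min\{p-1,1\}}{16K}\,,\qquad\tau_i:=\tau_0(1+\eta)^i\,.
\]
Enlarging $\Lambda$, we assume that $\{\tau_0,\dots,\tau_n\}\subset\Lambda\subset[\tau_0,\tau_n]$. We call $[\tau_{i-1},\tau_i]$ the $i$-th \emph{window}, and we denote by $\n^{(i)}$ the function $\n_2$ computed with the points of $\Lambda$ in that window only.

We use two followers on $Z:=\{-K,\dots,K\}$. The \emph{play} $\Pi(w,s)$ is obtained by projecting $w$ onto $[\lceil s\rceil-1,\lceil s\rceil]$, and then onto $[-K,K]$. The \emph{slow play} is the median of $w-1$, $\Pi(w,s)$ and $w+1$. In both cases the new state lies between $w$ and $s$, so that the outputs satisfy
\begin{equation}\label{eq:between}
\Delta w_j\,\p(f-u_j)\le\Delta w_j\,\p(f-w_j)\,.
\end{equation}
Moreover, $|\Pi(w,s)-s|\le1$ whenever $|s|\le K$.

Let $y_i$ be the output of the slow play along $\tau_0,\dots,\tau_n$, with $y_0=0$. We count its moves by $m_i:=\sum_{l\le i}|\Delta y_l|$ and $m:=m_n$.

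\begin{lemma}\label{lem:count}
On $\{u^*\le K\}$ we have $\n_6\le m+3\sum_i\n^{(i)}$.
\end{lemma}

\begin{proof}
Consider a family of jumps $(s,t)$ as in the definition of $\n_6$. At most $\sum_i\n^{(i)}$ of them are contained in a window. For each of the others, let $\tau_i\le\tau_{i'}$ be the first and the last node in the open interval $(s,t)$. The jumps for which $\n^{(i)}\ge1$ or $\n^{(i'+1)}\ge1$ are at most $2\sum_i\n^{(i)}$.

For the remaining ones, $|u^{\tau_{i'}}-u^{\tau_i}|>2$. Since $\Delta y_l=0$ implies $|u^{\tau_l}-y_l|\le1$, the slow play moves at one of the steps $i,\dots,i'$. Different jumps give disjoint sets of steps.
\end{proof}

\begin{lemma}\label{lem:slow}
There is $c>0$ such that, with $\e:=c/K^2$, the following hold for all integers $M\ge1$:
\begin{itemize}
\item[(i)] if $|f|\le K$, then $|\{m\ge M\}|\lesssim K^pe^{-\e M}|\o|$;
\item[(ii)] if $p=2$, then $|\{m\ge M\}|\lesssim e^{-\e M}|\{u^*\ge1\}|+K^{-1}\int_{\{|f|>K\}}|f|$.
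\end{itemize}
\end{lemma}

\begin{proof}
Since $\{m\ge1\}\subset\{u^*\ge1\}$, we can assume that $\e M\ge1$. Set
\[
\gamma_i:=e^{\e\min\{m_i,M\}}\,,\qquad\Gamma:=\sum_{i=1}^n\gamma_{i-1}\Delta y_i\,\p(f-y_i)\,.
\]

\emph{Step 1.} We claim that $\int\Gamma\ge0$. Let $\theta:=e^\e/(1+\eta)$. For $c$ small, we have $1-\theta\ge\eta/4$ and $2\e\le(1-\theta)^2$. Apply Lemma \ref{lem:graph} to $(y_i)$, with $\mu_i=1/(p\tau_i)$, and fix a pair $e$. Let $d_i:=|\nabla_ey_i|$, let $\hat\gamma_i$ be the larger of the two values of $\gamma_i$ on $e$, and let $b_i:=\mu_i\hat\gamma_{i-1}$. Then $d_0=0$, $b_{i+1}\le\theta b_i$, and
\[
|\nabla_e\gamma_{i-1}|\le\e\hat\gamma_{i-1}|\nabla_em_{i-1}|\le2\e\hat\gamma_{i-1}\sum_{l<i}d_l\,.
\]
As $|\Delta y_i|\le1$, the number $\nabla_e(\gamma_{i-1}\Delta y_i)$ differs from $\hat\gamma_{i-1}\nabla_e\Delta y_i$ by at most $|\nabla_e\gamma_{i-1}|$. Hence, by \eqref{eq:hilpert},
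\begin{align*}
\sum_i\mu_iz_i(e)\nabla_e(\gamma_{i-1}\Delta y_i)&\ge\sum_ib_i(d_i-d_{i-1})-2\e\sum_ib_i\sum_{l<i}d_l\\
&\ge\Bigl(1-\theta-\frac{2\e}{1-\theta}\Bigr)\sum_ib_id_i\ge0\,.
\end{align*}
We multiply by $a_e$ and sum over $e$. The claim follows from \eqref{eq:graph} and \eqref{eq:between}.

\emph{Step 2.} We bound $\Gamma$ at a point where $|f|\le K$. Let $\Psi_i:=|f-y_i|^p/p$. Since $|\Delta y_i|\in\{0,1\}$, Taylor's formula with integral remainder gives $\kappa=\kappa(p)>0$ such that
\[
\Delta y_i\,\p(f-y_i)\le\Psi_{i-1}-\Psi_i-\kappa|\Delta y_i|(1+|f-y_i|)^{p-2}\,.
\]
Set $g_i:=\gamma_{i-1}|\Delta y_i|(1+|f-y_i|)^{p-2}$. We have $\Delta\gamma_i\le2\e\gamma_{i-1}|\Delta y_i|$ and $1+|f-y_i|\le3K$, so that $\Psi_i\Delta\gamma_i\le18\e K^2g_i\le\kappa g_i/2$ for $c$ small. Summing by parts,
\[
\Gamma\le\Psi_0+\sum_i\Psi_i\Delta\gamma_i-\kappa\sum_ig_i\le K^p-\frac\kappa2\sum_ig_i\,.
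\]
If $m=0$, then $\Gamma=0$. If $m\ge M$, then
\[
\sum_i\gamma_{i-1}|\Delta y_i|\ge\sum_{l=0}^{M-1}e^{\e l}\ge\frac{e^{\e M}}{4\e}\,.
\]
Therefore, for some $c'=c'(p)>0$,
\begin{equation}\label{eq:light}
\Gamma\le K^p\chi_{\{m\ge1\}}-c'K^{\min\{p,2\}}e^{\e M}\chi_{\{m\ge M\}}\qquad\text{on }\{|f|\le K\}\,.
\end{equation}
Together with Step 1, this proves (i).

\emph{Step 3.} Let $p=2$. We have $\Delta y_i(f-y_i)\le\Delta(fy_i-y_i^2/2)$, and so \eqref{eq:abel} gives $\Gamma\le4K|f|e^{\e M}$ on $\{|f|>K\}$. By Step 1 and \eqref{eq:light}, the measure of $\{m\ge M,\ |f|\le K\}$ satisfies the bound in (ii). So does the measure of $\{|f|>K\}$.
\end{proof}

For bounded data the path cannot move much inside a window. The proof is the usual comparison of level sets (see \cite{CCCNP}).

\begin{lemma}\label{lem:speed}
If $|f|\le K$ and $\lambda,\lambda'$ lie in the same window, then $|u^{\lambda'}-u^\lambda|\le1$ almost everywhere.
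\end{lemma}

\begin{proof}
Otherwise, up to exchanging $\lambda$ and $\lambda'$, there are $\alpha,\beta\in[-K,K]$ with $\beta-\alpha>1$ such that $A:=E'\setminus E$ has positive measure, where $E:=\{u^\lambda>\alpha\}$ and $E':=\{u^{\lambda'}>\beta\}$. By Lemma \ref{lem:el} and the submodularity of the perimeter,
\[
\int_{E\cup E'}\xi^\lambda+\int_{E\cap E'}\xi^{\lambda'}\le P(E)+P(E')=\int_E\xi^\lambda+\int_{E'}\xi^{\lambda'}\,.
\]
Thus $\int_A\xi^\lambda\le\int_A\xi^{\lambda'}$, and so $\lambda\int_A\p(f-\alpha)\le\lambda'\int_A\p(f-\beta)$. At some point of $A$ we must have $f-\alpha\le(\lambda'/\lambda)^{1/(p-1)}(f-\beta)$. This gives the contradiction
\[
\beta-\alpha\le2K\bigl|(\lambda'/\lambda)^{1/(p-1)}-1\bigr|\le2K\bigl(e^{1/(16K)}-1\bigr)\le1\,.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:bounded}
Let $p>1$ and $r>2$. There are $c,C>0$, depending only on $p$ and $r$, such that for all $f\in L^\infty(\o)$ and $t>0$
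\[
\bigl|\{V_r>t\|f\|_\infty\}\bigr|\le Ce^{-ct^r}|\o|\,.
\]
\end{theorem}

\begin{proof}
Assume that $\|f\|_\infty=1$, and let $k\ge0$ and $l\ge1$ be integers. Apply the three lemmas to $2^kf$, with $K=2^k$ and $M=(k+1)4^kl$. Since all the $\n^{(i)}$'s vanish, we get
\[
\bigl|\{\n_{6\cdot2^{-k}}\ge(k+1)4^kl\}\bigr|\lesssim2^{kp}e^{-c(k+1)l}|\o|\,.
\]
For $l$ large, the union over $k$ of these sets has measure at most $Ce^{-cl}|\o|$. Outside of it, since $\n_\delta=0$ for $\delta\ge2$, \eqref{eq:jumps} gives $V_r^r\lesssim l\sum_{k\ge0}(k+1)2^{k(2-r)}\lesssim l$.
\end{proof}

\section{The behavior of the path for $p=2$}

Let now $p=2$ and $f\in L^2(\o)$. We keep the notation of Section 4, where now $\eta=1/(16K)$, and we set
\[
\mathcal I:=\int_{\{|f|>1/4\}}|f|\,.
\]
Large values of $f$ can make the path move fast inside a window, and we have to show that they cannot do so in too many windows. The idea is to replace $f$, in each window, by the solution at a much larger parameter. If that solution is large at a point that is still moving at low levels, then the point has made a long upcrossing, and such upcrossings are controlled by Theorem \ref{thm:doob}.

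\begin{lemma}\label{lem:fast}
Let $\ell$ be an integer such that $L:=(1+\eta)^\ell\ge16K$. Then
\[
\int_{\{u^*\le K\}}\sum_i\n^{(i)}\lesssim\frac KL\,\mathcal I+\frac\ell K\int_{\{|f|>K\}}f^2\,.
\]
\end{lemma}

\begin{proof}
Fix $i$, and let $\tau_{i-1}=\lambda_0<\dots<\lambda_b=\tau_i$ be the points of $\Lambda$ in the $i$-th window. Let $w_j$ be the output of the play along them, where $w_0$ is the point of $Z$ nearest to $u_0$ (the smaller one in case of a tie). Set $T_i:=\sum_j|\Delta w_j|$. On $\{u^*\le K\}$ we have $|w_j-u_j|\le1$, and thus $\n^{(i)}\le T_i$.

Let $g:=u^{\tau_{i+\ell}}$. By Lemma \ref{lem:el},
\begin{equation}\label{eq:g}
\int H(f-g)\le\frac{\TV(H)}{2L\tau_i}\qquad\text{for all }H\in BV(\o)\cap L^2(\o)\,.
\end{equation}
Finally, set
\[
R_i:=\int_{\{T_i\ge1,\ |g|>3K\}}|g|\,,\qquad Q:=\int_{\{T_i\ge1\}}(|g|+K)\le4K\int T_i+R_i\,.
\]

\emph{Step 1.} We estimate $\mathcal J:=\max_j\TV(w_j)$. By \eqref{eq:step} and \eqref{eq:between}, for every $b'\le b$,
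\begin{equation}\label{eq:window}
\TV(w_{b'})-\TV(w_0)\le2\int\sum_{j=1}^{b'}\lambda_j\Delta w_j(f-w_j)\,.
\end{equation}
Split $f-w_j=(f-g)+(g-w_j)$. By \eqref{eq:g} and \eqref{eq:abel}, the first part contributes at most $2\mathcal J/L\le\mathcal J/2$. Since $\Delta w_j(g-w_j)\le\Delta(gw_j-w_j^2/2)$, by \eqref{eq:abel} the second part contributes at most $4\tau_iKQ$. Hence
\[
\mathcal J\le2\,\TV(w_0)+8\tau_iKQ\,.
\]

\emph{Step 2.} We claim that
\begin{equation}\label{eq:T}
\frac18\int T_i\le\frac{2\eta\,\TV(w_0)}{L\tau_i}+R_i\,.
\end{equation}
As $w_0$ is a nondecreasing step function of $u_0$, Lemma \ref{lem:el} gives $\TV(w_0)=\int\xi^{\lambda_0}w_0$, and so
\[
\TV(w_b)-\TV(w_0)\ge2\lambda_0\int(w_b-w_0)(f-u_0)\,.
\]
Write $\lambda_j=(1+\eta_j)\lambda_0$, so that $\eta_j$ increases from $0$ to $\eta$, and let $H:=\sum_j\eta_j\Delta w_j$. Comparing with \eqref{eq:window}, we find
\begin{equation}\label{eq:three}
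\int\sum_j\Delta w_j(w_j-u_0)\le\int H(f-g)+\int\Bigl(Hg-\sum_j\eta_jw_j\Delta w_j\Bigr)\,.
\end{equation}
By the choice of $w_0$, and since the $\Delta w_j$'s are integers, the integrand on the left is
\[
\frac12\Bigl[(w_b-u_0)^2-(w_0-u_0)^2+\sum_j|\Delta w_j|^2\Bigr]\ge\frac{T_i}2\,.
\]
By \eqref{eq:g}, \eqref{eq:abel} and Step 1, the first term on the right is at most
\[
\frac{\eta\mathcal J}{L\tau_i}\le\frac{2\eta\,\TV(w_0)}{L\tau_i}+\frac Q{2L}\le\frac{2\eta\,\TV(w_0)}{L\tau_i}+\frac18\int T_i+\frac{R_i}2\,.
\]
In the last term of \eqref{eq:three} we use $|H|\le\eta T_i$ where $|g|\le3K$, and $|H|\le2\eta K\chi_{\{T_i\ge1\}}$ elsewhere. That term is then at most $4\eta K\int T_i+2\eta KR_i=\frac14\int T_i+\frac18R_i$. This proves \eqref{eq:T}.

\emph{Step 3.} We sum \eqref{eq:T} over $i$. In the $i$-th window, $\TV(w_0)$ is the sum of $P(\{u^{\tau_{i-1}}>t\})$ over the $2K$ levels $t\in\Z+\frac12$ with $|t|<K$. Apply \eqref{eq:basic} to the follower $F(w,s):=\chi_{(t,\infty)}(s)$ along $\tau_{-1},\dots,\tau_{n-1}$, starting from $0$ if $t>0$ and from $1$ if $t<0$. For this follower each term $\Delta w_j(f-u_j)$ is at most $\Delta w_j(f-t)$, and the sum telescopes. We get
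\[
\sum_{i=1}^n\frac\eta{2\tau_i}\,P(\{u^{\tau_{i-1}}>t\})\le\int(|f|-|t|)_+\le\mathcal I\,.
\]
So the first terms on the right-hand side of \eqref{eq:T} add up to at most $8K\mathcal I/L$.

It remains to sum the $R_i$'s. At a point where $T_i\ge1$ and $g>3K$, we have $u_j\le K$ for some $j$, since otherwise the play would stay at $K$. Thus, while $\lambda$ runs through $[\tau_{i-1},\tau_{i+\ell}]$, the path crosses upward at least $g/K-2\ge g/(3K)$ of the intervals $[kK,(k+1)K]$ with $k\ge1$. These ranges of $\lambda$ are disjoint when $i$ varies in a residue class modulo $\ell+2$. Points with $g<-3K$ are treated by changing the sign of $f$. Hence \eqref{eq:doob}, in which $\omega=K$, gives
\[
\sum_iR_i\le3(\ell+2)\sum_{k\ge1}\int(|f|-kK)_+\lesssim\frac\ell K\int_{\{|f|>K\}}f^2\,.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:tail}
For all integers $K,M\ge1$,
\[
|\{\n_6\ge4M\}|\lesssim Ke^{-cM/K^2}\int_{\{|f|>1/4\}}|f|+\frac1{K^2}\int_{\{|f|>K/2\}}f^2\,.
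\]
\end{proposition}

\begin{proof}
By \eqref{eq:max}, $|\{\n_6\ge1\}|\le|\{u^*\ge1\}|\lesssim\mathcal I$. Taking $c\le1/32$, we can therefore assume that $e^{M/(32K^2)}\ge16K$. Let $\ell:=\lceil M/K\rceil$, so that $\ell\le2M/K$ and $L\ge e^{M/(32K^2)}$. By Lemma \ref{lem:count}, our set is contained in
\[
\{u^*>K\}\cup\{m\ge M\}\cup\Bigl\{u^*\le K,\ \sum_i\n^{(i)}\ge M\Bigr\}\,.
\]
We estimate these three sets by \eqref{eq:max}, by Lemma \ref{lem:slow}(ii), and by Lemma \ref{lem:fast} with Chebyshev's inequality.
\end{proof}

\begin{theorem}\label{thm:lep}
Let $p=2$, $r>2$ and $1<q<\infty$. Then, for every $f\in L^2(\o)$,
\[
\|V_r\|_q\le C_{q,r}\|f\|_q\,,\qquad\sup_{t>0}\,t\,|\{V_r>t\}|\le C_r\|f\|_1\,.
\]
\end{theorem}

\begin{proof}
The weak type estimate and the case $q\le2$ are contained in Corollary \ref{cor:small}. Let $q>2$. Choose $2<2\gamma<\sigma<r$, and for $k\ge0$ set $K_k:=\lceil2^{k\gamma}\rceil$ and $M_k:=\lceil2^{k\sigma}\rceil$. By \eqref{eq:jumps}, for $C$ large and all $t>0$,
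\[
\{V_r>Ct\}\subset\{u^*>t\}\cup\bigcup_{k\ge0}\{\n_{6t2^{-k}}\ge4M_k\}\,.
\]
We use \eqref{eq:max} for the first set, and Proposition \ref{prop:tail}, applied to $2^kf/t$ with $K_k$ and $M_k$, for the others. Integrating against $t^{q-1}\,\mathrm dt$ with the help of \eqref{eq:fubini}, we obtain
\[
\|V_r\|_q^q\lesssim\Bigl(1+\sum_{k\ge0}\Bigl[2^{kq}K_k\,e^{-cM_k/K_k^2}+\Bigl(\frac{2^k}{K_k}\Bigr)^q\Bigr]\Bigr)\|f\|_q^q\,.
\]
The series converges, because $\sigma>2\gamma$ and $\gamma>1$.
\end{proof}

\section{The sharp exponent in dimension one}

In this section $\o=(0,1)$, regarded as a probability space. We show that the denoising path and the sequences of conditional $p$-means satisfy the same variational inequalities, and we then study the latter.

\begin{definition}
Let $\mathcal F_0\subset\dots\subset\mathcal F_n$ be finite $\sigma$-algebras, with conditional expectations $\E_j$ and conditional probabilities $\Pb_j$. The \emph{conditional $p$-mean} $v_j$ of $f$ is the $\mathcal F_j$-measurable function that minimizes $\E|f-v_j|^p$. For $p>1$ it is characterized by $\E_j\,\p(f-v_j)=0$. We write $V_r(v)$ for the $r$-variation of $j\mapsto v_j$.
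\end{definition}

These are the prediction sequences of Ando and Amemiya \cite{AndAme}, who proved their almost everywhere convergence. For $p=2$ they are martingales.

\begin{lemma}\label{lem:dom}
Let $p>1$ and let $f$ be piecewise constant. Then there is a finite filtration for which $V_r\le V_r(v)$ almost everywhere.
\end{lemma}

\begin{proof}
We use the following results from \cite[Sections 3 and 5]{Cri}. The solution $u^\lambda$ is constant on each piece of $f$, and it is continuous in $\lambda$. For each discontinuity point of $f$ there is a threshold in $(0,\infty)$ such that $u^\lambda$ is discontinuous at that point exactly when $\lambda$ exceeds the threshold.

The thresholds divide $(0,\infty)$ into open intervals $\Lambda_0,\dots,\Lambda_n$. For $\lambda\in\Lambda_j$, the maximal intervals on which $u^\lambda$ is constant generate a fixed $\sigma$-algebra $\mathcal F_j$, which increases with $j$. Let $B$ be one of them. The signs of the discontinuities of $u^\lambda$ at the endpoints of $B$ do not change for $\lambda\in\Lambda_j$. Varying the value on $B$, we see that $\lambda\int_B\p(f-u^\lambda)$ is constant on $\Lambda_j$. Hence $u^\lambda=v_0$ on $\Lambda_0$, and on $\Lambda_j$ the value $u^\lambda(x)$ moves monotonically toward $v_j(x)$, without passing it.

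Fix $x$, and a finite set $\Lambda$ containing the thresholds. The first value of the path is $v_0(x)$. Each later one is $1-\theta$ times the preceding value plus $\theta$ times the current $v_j(x)$, for some $\theta\in[0,1]$. The sequence defined by this recursion is affine in each of the $\theta$'s, so its $r$-variation is largest when they all belong to $\{0,1\}$. In that case it is a subsequence of $(v_j(x))_j$, with repetitions.
\end{proof}

The converse is obtained by homogenization, and holds also for $p=1$.

\begin{lemma}\label{lem:embed}
Let $p\ge1$ and $\e>0$. Let $f$ be a function of independent symmetric signs $\zeta_1,\dots,\zeta_n$, and let $\mathcal F_j$ be generated by $\zeta_1,\dots,\zeta_j$. Then the signs can be realized as step functions on $(0,1)$, and rationals $\lambda_0<\dots<\lambda_n$ can be chosen, in such a way that $\|u^{\lambda_j}-v_j\|_1<\e$ for every choice of the minimizers and every $j$ for which $v_j$ is unique.
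\end{lemma}

\begin{proof}
We take Rademacher functions of increasing frequencies, and we choose $\lambda_0,\zeta_1,\lambda_1,\zeta_2,\dots$ in this order. Let $\Phi_j(x,s):=\E_j|f-s|^p(x)$. For $j<n$ let $h$ be the period of $\zeta_{j+1}$, and for $j=n$ let $h:=0$. If $u$ is constant on the dyadic intervals of length $h$, then $\int|u-f|^p=\int\Phi_j(x,u)$. Replacing $u$ by its averages on those intervals, we deduce that
\[
\Bigl|\int|u-f|^p-\int\Phi_j(x,u)\Bigr|\le C_fh\,\TV(u)
\]
for all $u$ with values in $[\min f,\max f]$, where $C_f$ depends only on $p$ and on this interval. Once $\lambda_j$ is fixed, we choose $\zeta_{j+1}$ so that $C_f\lambda_jh\le1$. Comparing the energies of $u^{\lambda_j}$ and $v_j$, we then get
\[
\int\bigl[\Phi_j(x,u^{\lambda_j})-\Phi_j(x,v_j)\bigr]\le\frac{\TV(v_j)}{\lambda_j}\,.
\]
The number $\TV(v_j)$ is determined by $\zeta_1,\dots,\zeta_j$. There are finitely many functions $\Phi_j(x,\cdot)$, they do not depend on the realization of the signs, and $v_j(x)$ is their unique minimum point. So it suffices to have taken $\lambda_j$ large enough.
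\end{proof}

For $p>2$ the weight $\omega$ in \eqref{eq:doob} is small where $f$ is close to the interval being crossed. This is the origin of the exponent $p/2$ in the next result.

\begin{proposition}\label{prop:means}
Let $p>2$ and $r>\max\{2,p/2\}$. Then $\|V_r(v)\|_p\lesssim\|f\|_p$ for every finite filtration.
\end{proposition}

\begin{proof}
Choose $\gamma>0$ such that $s:=r-2\gamma>\max\{2,p/2\}$, and fix $t>0$.

\emph{Step 1. Classification of the crossings.} For $k\ge0$ let $\delta:=2^{-k}t$. Consider the intervals $I=[\alpha,\alpha+\delta]\subset[-t,t]$ with $\alpha\in\delta\Z$ and $0\notin I$. For each of them let $w_j$ be the output of the relay of $I$ driven by $v_0,\dots,v_n$, starting from $0$ if $\alpha>0$ and from $1$ otherwise. Set
\[
\psi_I:=|f-\alpha|+\delta\,,\qquad\sigma_j(I):=\bigl(\E_j\psi_I^{p-2}\bigr)^{1/(p-2)}\ge\delta\,,
\]
and note that the weight $\omega$ of $I$ satisfies $\omega\gtrsim\delta\psi_I^{p-2}$. For $l\ge-1$ let
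\[
d:=2^{-l}t\,,\qquad K:=2^{(l+1)(s-1)}t\ge t\,.
\]
A switch of the relay of $I$ at time $j$ is \emph{of class} $l$ if $d\le\sigma_j(I)<2d$. It is \emph{tame} if, in addition,
\begin{equation}\label{eq:tame}
\E_j\bigl[|f|^{p-1}\chi_{\{|f|>K\}}\bigr]\le Kd^{p-2}\,.
\end{equation}
For $-1\le l\le k$, let $A_j$ be the number of tame switches of class $l$ at time $j$, over all our intervals of length $\delta$. This is an $\mathcal F_j$-measurable function. Set $A^{k,l}:=\sum_jA_j$.

\emph{Step 2.} We claim that $\E_i\sum_{j\ge i}A_j\lesssim2^{ks}$ for every $i$. Fix $I$, and let $\tau$ be the first time $j\ge i$ at which its relay has a tame switch of class $l$. Since $w_j$ is $\mathcal F_j$-measurable, $\E_j[\Delta w_j\,\p(f-v_j)]=0$. We use \eqref{eq:relay} for the times after $\tau$, and observe that its right-hand side is at most $\psi_I^{p-1}-(U+D)\omega/2$, because $|U-D|\le1$. Hence, on $\{\tau<\infty\}$,
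\[
\E_\tau\sum_{j>\tau}|\Delta w_j|\,\E_j\omega\le2\,\E_\tau\psi_I^{p-1}\lesssim K\sigma_\tau(I)^{p-2}+\E_\tau\bigl[|f|^{p-1}\chi_{\{|f|>K\}}\bigr]\lesssim Kd^{p-2}\,,
\]
where we used $\psi_I\le3\max\{|f|,K\}$. At a switch of class $l$ we have $\E_j\omega\gtrsim\delta d^{p-2}$. So the number of such switches from time $\tau$ on has conditional expectation at most $CK/\delta$.

On $\{\tau<\infty\}$ we have $\sigma_\tau(I)<2d$, and Chebyshev's inequality gives $\Pb_\tau(|f-\alpha|\le Cd)\ge1/2$. Therefore $\Pb_i(\tau<\infty)\le2\,\Pb_i(|f-\alpha|\le Cd)$, and the sum of these probabilities over $I$ is at most $Cd/\delta$. In conclusion,
\[
\E_i\sum_{j\ge i}A_j\lesssim\frac{Kd}{\delta^2}\lesssim2^{l(s-2)+2k}\le2^{ks}\,.
\]

\emph{Step 3. The tail of $A^{k,l}$.} For an integer $b\ge1$ we have $(A^{k,l})^b\le b!\sum_{j_1\le\dots\le j_b}A_{j_1}\cdots A_{j_b}$. Conditioning repeatedly, as in Garsia's lemma \cite{Gar}, Step 2 gives
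\[
\E(A^{k,l})^b\le b!\,(C2^{ks})^{b-1}\,\E A^{k,l}\,.
\]
The proof of \eqref{eq:doob} applies to $(v_j)$, and $\omega\gtrsim\delta^{p-1}$. So the expected number of switches of each of our at most $2^{k+1}$ relays is bounded by $C\,\E[(|f|/\delta)^{p-1}\chi_{\{|f|>\delta\}}]$. Fixing $b$ with $\gamma b\ge p+2$, we obtain
\begin{equation}\label{eq:bad1}
\Pb\bigl(A^{k,l}>2^{k(s+\gamma)}\bigr)\lesssim2^{-k(p+1)}\,\E\bigl[(|f|/\delta)^{p-1}\chi_{\{|f|>\delta\}}\bigr]\,.
\end{equation}

\emph{Step 4. Conclusion.} Let $B_l$ be the event that \eqref{eq:tame} fails for some $j$, and note that it does not depend on $k$. Let $B$ be the event that $\E_j|f|^{p-1}>2^{-p}t^{p-1}$ for some $j$. By Doob's maximal inequality for martingales,
\begin{equation}\label{eq:bad2}
\begin{aligned}
\Pb(B_l)&\le(K/d)^{p-2}\,\E\bigl[(|f|/K)^{p-1}\chi_{\{|f|>K\}}\bigr]\,,\\
\Pb(B)&\lesssim\E\bigl[(|f|/t)^{p-1}\chi_{\{|f|>ct\}}\bigr]\,.
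\end{aligned}
\end{equation}
Since $\p(f-v)\le2|f|^{p-1}-(v/2)^{p-1}$ for $v>0$, and symmetrically for $v<0$, we have $|v_j|^{p-1}\le2^p\,\E_j|f|^{p-1}$. Thus, outside $B$, we have $|v_j|\le t$ and $\sigma_j(I)\le3t$. There, every jump of $(v_j)$ larger than $6\delta$ makes one of our relays switch, and the class of the switch lies between $-1$ and $k$. Outside all the events in \eqref{eq:bad1} and \eqref{eq:bad2}, inequality \eqref{eq:jumps} then gives
\[
V_r(v)^r\lesssim t^r\sum_{k\ge0}(k+2)\,2^{-kr}\,2^{k(s+\gamma)}\lesssim t^r\,.
\]
We integrate the probabilities of those events against $t^{p-1}\,\mathrm dt$. By \eqref{eq:fubini}, and since $(K/d)^{p-2}(t/K)^p\lesssim2^{l(p-2s)}$, we get
\[
\|V_r(v)\|_p^p\lesssim\Bigl(1+\sum_{k\ge0}(k+2)2^{-k}+\sum_{l\ge-1}2^{l(p-2s)}\Bigr)\|f\|_p^p\,.
\]
The last series converges because $s>p/2$.
\end{proof}

We now construct two examples, both based on the same random walk. Let $a\ge3$ be an integer and $n:=4^a$. For $j\le n$ let
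\[
X_j:=\tfrac12+2^{-a}\bigl(\tfrac12+\zeta_1+\dots+\zeta_j\bigr)\,,
\]
stopped as soon as it leaves $(1/4,3/4)$. Then $X_j\in[1/8,7/8]$ and $|X_j-1/2|\ge2^{-a-1}$. Using $a+1$ further signs, we construct $Y\in\{0,1\}$ with $\E_nY=X_n$, so that $\E_jY=X_j$ for $j\le n$. Let $\nu_j$ be the number of sign changes of $X-1/2$ up to time $j$. As $a\to\infty$:
\begin{itemize}
\item[(W1)] $V_2(X)\to\infty$ in probability. This follows from Donsker's theorem, since $V_2$ is lower semicontinuous under uniform convergence and Brownian motion has almost surely infinite $2$-variation on every interval (see \cite{Tay}).
\item[(W2)] $\nu_n\to\infty$ in probability, by the recurrence of the simple random walk.
\item[(W3)] $\E\nu_n\gtrsim2^a$. Indeed, $|X_j-1/2|-2^{-a}\nu_j$ is a martingale, and $\E|X_n-1/2|$ has a positive limit by Donsker's theorem.
\end{itemize}

\begin{example}\label{ex:binary}
Take $f=Y$. If $p>1$, then for $j\le n$
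\[
v_j=\frac{X_j^{1/(p-1)}}{X_j^{1/(p-1)}+(1-X_j)^{1/(p-1)}}\,,
\]
which is a bi-Lipschitz function of $X_j\in[1/8,7/8]$. By (W1) and Lemma \ref{lem:embed}, for every $M$ there is a piecewise constant $f:(0,1)\to\{0,1\}$ such that $V_2>M$ on a set of measure at least $1-1/M$.

If $p=1$, then $v_j=\chi_{\{X_j>1/2\}}$ for $j\le n$. By (W2), the same conclusion holds for $V_r$ with any finite $r$, whichever minimizers are chosen.
\end{example}

\begin{example}\label{ex:p4}
Let $p>4$ and $r=p/2$. We show that $\|V_r\|_p/\|f\|_p$ is unbounded on piecewise constant data.

Let $K:=C_02^a$, with $C_0=C_0(p)$ large, and let $\pi\in[K^{2-p},2K^{2-p})$ be a power of $2$. With further signs we construct $W\in\{0,1\}$, independent of the previous ones, such that $\E W=\pi$. Let $G:=K(2Y-1)W$. If $j\le n$ and $X_j>1/2$, then
\begin{align*}
\E_j\,\p(G-1)&\ge-1+\pi\bigl[X_j(K-1)^{p-1}-(1-X_j)(K+1)^{p-1}\bigr]\\
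&\ge-1+\pi K^{p-2}\bigl[(2X_j-1)K-C\bigr]>0\,,
\end{align*}
because $(2X_j-1)K\ge C_0$. So the conditional $p$-mean of $G$ is larger than $1$ when $X_j>1/2$, and by symmetry it is smaller than $-1$ when $X_j<1/2$. By (W3), for $a$ large the function $G_a:=K^{-2/p}G$ and its conditional $p$-means satisfy
\[
\E V_r(v)^r\ge c\,,\qquad\E|G_a|^p\le2\,,\qquad\Pb(G_a\ne0)=\pi\to0\quad\text{as }a\to\infty\,.
\]
In particular, $G_a\to0$ in $L^{p-1}$.

Define $f_0:=0$ and $f_m:=f_{m-1}+G_a$, where $G_a$ is built on a new block of signs, placed after the previous ones, and $a=a(m)$ is large. At the times of the earlier blocks, the conditional $p$-means of $f_m$ converge to those of $f_{m-1}$ as $a\to\infty$, because $\E_j\,\p(f_m-s)\to\E_j\,\p(f_{m-1}-s)$ for all $s$. At the times of the new block, they are those of $G_a$ plus $f_{m-1}$. Moreover, $\E|f_m|^p\le\E|f_{m-1}|^p+2^p+o(1)$. Hence we can arrange that
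\[
\E|f_m|^p\lesssim m\,,\qquad\E V_r(v)^p\ge\bigl(\E V_r(v)^r\bigr)^2\ge(cm/2)^2\,,
\]
where $v$ now refers to $f_m$. Lemma \ref{lem:embed} transfers these bounds to the denoising path, since the functions involved take values in $[\min f_m,\max f_m]$ and are therefore close in $L^p$ as well.
\end{example}

\begin{theorem}\label{thm:1d}
Let $\o=(0,1)$, $p>1$ and $1\le r<\infty$. The inequality
\[
\|V_r\|_p\le C\|f\|_p
\]
holds for all $f\in L^p(\o)$ if $r>\max\{2,p/2\}$. Otherwise it fails for every $C$, already for piecewise constant data.
\end{theorem}

\begin{proof}
Since $V_r$ is nonincreasing in $r$, the negative part follows from Examples \ref{ex:binary} and \ref{ex:p4}. For $p\le2$, the positive part is the case $q=p$ of Corollary \ref{cor:small}. For $p>2$ and piecewise constant $f$, it follows from Lemma \ref{lem:dom} and Proposition \ref{prop:means}.

For general $f$, take piecewise constant $f_k\to f$ in $L^p$, with solutions $u_k^\lambda$, and fix $\lambda$. The functions $g:=f-u^\lambda$ and $g_k:=f_k-u_k^\lambda$ are bounded in $L^p$. The monotonicity of the subdifferential of $\TV$ gives
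\[
\int\bigl(\p(g)-\p(g_k)\bigr)(g-g_k)\le\int\bigl(\p(g)-\p(g_k)\bigr)(f-f_k)\to0\,.
\]
So, along a subsequence, $u_k^\lambda\to u^\lambda$ almost everywhere for all $\lambda$ in the finite set $\Lambda$. We conclude by Fatou's lemma.
\end{proof}

\begin{remark}
Sections 3--5 use only Lemma \ref{lem:el}, the representation \eqref{eq:graph} and the submodularity of the perimeter. Their results therefore hold, with the same constants, for total variation denoising on any finite weighted graph. On the other hand, Lemma \ref{lem:dom} relies on the one dimensional structure. For $N\ge2$, $p>2$ and unbounded data, we have not determined the range of $r$ for which $\|V_r\|_p\le C\|f\|_p$.
\end{remark}

\end{document}
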